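# Robust Losses That Do Not Overfit: Power Base Functions for Noisy-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust losses are meant to keep a model from fitting corrupted labels. However, their theory concerns minimizers of the expected risk, and in practice they often overfit late in training. In this paper, we show that a loss function alone, without early stopping or weight decay, can keep gradient flow accurate for all time. We first prove that the usual losses cannot do so: on a problem with constant margin, their test error can move from almost zero to almost one. We then introduce base functions that grow like a small power of the logit. Combining a binary-reduced loss of this kind with a target-separated loss, we prove that gradient flow learns every margin-separable multiclass problem under symmetric noise of known rate and stays accurate forever, with a sample size independent of the dimension. Neither component achieves this alone. For homogeneous networks of any width, a power term prevents late-stage overfitting under any clean-dominant noise, up to a constant factor and an additive error of order $1/\log n$. Over all homogeneous models, no strictly decreasing loss improves this order.

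## 1 Introduction

Overparameterized models can fit any training labels, including wrong ones. Robust loss functions are a popular remedy because they change nothing else in the training procedure. Their design rests on symmetry [2] and asymmetry [5], two conditions under which noise does not change the minimizer of the expected risk.

These conditions say little about a long run on a finite sample. Hu and Ma [1] observe that robust losses gain accuracy early and then lose some of it. To counter this, they build multiclass losses from univariate base functions in two ways, Target Separation and Binary Reduction, and find experimentally that the sum works better than either part. Their theorems again concern the expected risk. The question behind their work therefore remains: *is there a loss with which training never has to be stopped?*

We answer this question within their framework. Our contributions are as follows.

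- We show that every decreasing binary loss whose slope decays faster than $1/m$ in the margin $m$ can overfit completely, and that every decreasing symmetric binary loss can underfit forever (Theorem 4.1).
- We construct a sum of a target-separated and a binary-reduced loss that avoids both failures. Unregularized gradient flow from zero learns every margin-separable problem under symmetric noise of known rate and remains accurate at all later times (Theorem 4.2).
- We give an all-time guarantee for deep homogeneous networks under unknown instance-dependent noise (Theorem 4.3), and prove that its logarithmic rate is optimal (Theorem 4.4).

We first review related work and fix notation, and then present the constructions and their guarantees. The paper is theoretical, and all proofs are in the Appendix.

## 2 Related Work

Robust losses include symmetric losses [2], [4], [8], interpolations with cross-entropy [3], and asymmetric losses [5]. Experiments show that they slow memorization [10] but can still overfit [9]. The unhinged loss [6] keeps a linear model in one direction forever, but that direction can be inaccurate even on separable data [7].

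Guarantees for gradient methods under label noise usually rely on early stopping [13], [14] or explicit regularization [15]; see [16] for a recent study of when stopping helps. Guarantees for arbitrarily long training are known without noise [17], and with noise for particular high-dimensional distributions [18]. To our knowledge, no earlier loss has an all-time, dimension-free guarantee for all margin-separable distributions with noisy labels.

We use several known ideas. Lemma 4.1 adapts the radial argument by which Lyu and Li [19] prove that the normalized margin increases. Their argument needs all labels to be fitted, and ours does not. Nacson et al. [20] showed that the tail of a loss affects its implicit bias. Our target-separated term is the unbiased loss correction of [11], [12]. The early phase is analyzed as in the perceptron bound [21], and generalization follows from margin bounds [22].

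## 3 Preliminaries

### 3.1 Problem Definition

Each input $x$ has a clean label $y=y(x)\in[K]$. We observe $n$ independent pairs $(x_i,\tilde y_i)$, and write $\hat{\mathbb E}$ for the sample average and $p_k(x)=\Pr[\tilde y=k\mid x]$. The noise is *$\Delta$-dominant* if $p_y(x)\ge p_k(x)+\Delta$ for all $x$ and all $k\ne y$. It is *symmetric with rate* $\eta<1-1/K$ if $p_k=\eta/(K-1)$ for $k\neq y$. In that case we put $\rho=1-K\eta/(K-1)$.

A model outputs logits $z=f_\theta(x)\in\mathbb R^K$ and probabilities $u=\mathrm{softmax}(z)$. Let $\mathrm{mar}(z,k)=z_k-\max_{j\ne k}z_j$. The clean test error is
$$\mathrm{err}(\theta)=\Pr[\mathrm{mar}(f_\theta(x),y)\le0].$$
The model is *homogeneous of degree $L$* if $f_{c\theta}=c^Lf_\theta$ for $c>0$.

A *linear model* has $z=Wx$, where $x$ lies in the unit ball of a Hilbert space and $|W|$ is the Frobenius norm. This covers bounded kernels. A problem has *margin* $\gamma\in(0,1]$ if some $W^*$ with $|W^*|=1$ satisfies $\mathrm{mar}(W^*x,y)\ge\gamma$ almost surely.

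### 3.2 Noise Tolerance along Gradient Flow

For a loss $\mathcal L$, define the reward $R(z,k)=-\mathcal L(u,k)$ and its empirical mean $\hat J(\theta)=\hat{\mathbb E}R(f_\theta(x),\tilde y)$. Training is the flow $\dot\theta=\nabla\hat J(\theta)$. For nonlinear models we use only that a solution is locally absolutely continuous and satisfies, for almost every $t$,
$$\tfrac{d}{dt}\hat J=|\dot\theta|^2,\qquad \langle\theta,\dot\theta\rangle=L\,\hat{\mathbb E}\langle\nabla_zR,z\rangle. \tag{1}$$
These are the chain rule and Euler's identity. They also hold for the subgradient flow of bias-free ReLU networks [19]. Linear models always start at $W_0=0$.

**Definition 3.1 (Permanent Noise Tolerance).** A loss is *permanently $\varepsilon$-tolerant* for $(K,\gamma,\eta)$ if there is a time $t_0$ such that
$$\Pr\Big[\sup_{t\ge t_0}\mathrm{err}(W_t)>\varepsilon\Big]\to0\quad\text{as }n\to\infty,$$
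uniformly over all linear problems, in all dimensions, with margin $\gamma$ and symmetric noise of rate $\eta$.

### 3.3 Losses from Base Functions

Given base functions $h,g$ and a coefficient $a\ge0$, the target-separated and binary-reduced losses of [1] are
$$\mathcal L_{TS}(u,k)=h(u_k)-a\sum_{i\ne k}h(u_i),\qquad
\mathcal L_{BR}(u,k)=\frac1{K-1}\sum_{j\ne k}g\Big(\frac{u_k}{u_k+u_j}\Big).$$
A loss is *symmetric* if $\sum_k\mathcal L(u,k)$ is constant. This holds for $\mathcal L_{BR}$ when $g$ is odd about $1/2$. For $K=2$, we write a loss as $\ell(m)$, where $m=\mathrm{mar}(z,k)$, and call $\varphi=-\ell'$ its *slope*.

## 4 Methodology

### 4.1 Method Overview

Under a bounded loss, a sample fitted with a tiny normalized margin eventually earns the same reward as a sample fitted with a large one. Memorization is then free once the weights are large.

Suppose instead that the reward grows like $m^q$. A prediction with normalized margin $\gamma$ earns a relative reward $\gamma^q$. Memorizing a constant fraction of the sample gives normalized margins of about $n^{-1/2}$ and earns about $n^{-q/2}$. When $1/\log n\ll q\ll1/\log(1/\gamma)$, the first quantity is close to one and the second is close to zero. The normalized training reward then tracks test accuracy, and we will see that gradient flow essentially cannot decrease it.

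### 4.2 Limits of Existing Losses

We first identify two ways in which a loss can fail.

**Theorem 4.1.** *Let $K=2$ and $0<\eta<1/2$. Suppose that $\varphi$ is locally Lipschitz, $\varphi\ge0$ and $\varphi(0)>0$.*

*(1) Suppose that $m\varphi(m)\to0$ as $m\to+\infty$. For every $n\ge n_0(\eta)$, there is a linear problem with margin $1/2$ and noise rate $\eta$ on which, with probability at least $\eta(1-\eta)/8$,*
$$\mathrm{err}(W_t)\le 3/n\ \text{ for all small }t>0,\qquad \mathrm{err}(W_t)\ge1-3/n\ \text{ for all large }t.$$

*(2) Suppose that the loss is symmetric. There is a linear problem with margin $1/7$ and noise rate $\eta$ on which, with probability tending to one, $\mathrm{err}(W_t)\ge1/10$ for all $t$.*

The hypothesis of part (1) holds whenever the loss is bounded below and convex for large $m$. It also holds whenever the loss has a bounded derivative in $u_k$ near $1$. It therefore covers cross-entropy, mean absolute error, generalized cross-entropy, and the losses BEF and BQF of [1]. The example is a worst case that uses an exact cancellation between two training samples.

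### 4.3 Power Base Functions

The following lemma explains why power growth helps.

**Lemma 4.1.** *Consider a solution of the flow for a model of degree $L$. Let $q>0$, $c\in\mathbb R$, $r=|\theta|$, $D=\langle\theta,\dot\theta\rangle$ and $\Phi=(\hat J-c)/r^{Lq}$. At almost every time at which $r>0$ and $\hat J>c$,*
$$\frac{d}{dt}\log\Phi\ \ge\ -\frac{Lq}{r^2}\,\big(Lq(\hat J-c)-D\big)_+ . \tag{2}$$
*If moreover $\langle\nabla_zR,z\rangle\ge q(R-c)$ for all $z$ and all labels, then $\Phi$ and $r$ are nondecreasing from any time at which $r>0$ and $\hat J>c$.*

Lemma 4.1 lets the flow preserve a good classifier, but the flow must also find one. We assign these two tasks to the two constructions. For $0<q\le1/2$, let
$$\psi(m)=\begin{cases}\frac{3-q}{2}m-\frac{1-q}{2}m^3,&|m|\le1,\\[2pt] \mathrm{sgn}(m)|m|^q,&|m|>1.\end{cases}$$
This function is odd, increasing and continuously differentiable. Put $M=144\log(K/q)/\gamma$ and $\delta=e^{-M}$, and define
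$$g(p)=-\psi\Big(\log\frac p{1-p}\Big),\qquad h(p)=\log\frac{1+\delta}{p+\delta},\qquad a=\frac{\eta}{K-1-\eta}.$$
Our loss is
$$\mathcal L=\mathcal L_{BR}+\frac{1}{1+a}\,\mathcal L_{TS}. \tag{3}$$
Binary Reduction turns $g$ into a function of the logit differences $z_k-z_j$, which scale exactly with the weights. Target Separation, with this $a$, removes the noise from a bounded version of cross-entropy.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Consider any $K$-class linear problem with margin $\gamma$ and symmetric noise of rate $\eta$. If $n\ge(\rho q)^{-C/q}$, then with probability at least $1-1/n$ gradient flow on the loss (3) satisfies*
$$\mathrm{err}(W_t)\le\frac{CKq\log(K/q)}{\gamma^2}\qquad\text{for all }\ t\ge\frac{C\log(K/q)}{\rho\gamma^2q}.$$

The loss, the sample size and the starting time do not depend on the dimension. Choosing $q$ gives the following consequence.

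**Corollary 4.1.** *For every $(K,\gamma,\eta)$ and every $\varepsilon>0$, some loss of the form (3) is permanently $\varepsilon$-tolerant. With $q$ a large constant multiple of $\log\log n/\log n$, the error is $O((\log\log n)^2/\log n)$ at all times after $O(\log n)$.*

Both terms in (3) are needed. For $K=2$, the target-separated term alone falls under Theorem 4.1(1), and the binary-reduced term alone falls under Theorem 4.1(2). This gives a provable form of the complementarity observed in [1].

### 4.4 Deep Networks

For deep networks we do not prove that training finds a good classifier. We prove that once it has found one, further training does not lose it. No knowledge of the noise is needed beyond $\Delta$.

Let the model be homogeneous of degree $L$, with $|\mathrm{mar}(f_\theta(x),k)|\le B$ when $|\theta|=1$. Define
$$\bar m_\theta(x,k)=\frac{\mathrm{mar}(f_\theta(x),k)}{B|\theta|^L},\qquad \mathrm{err}_\gamma(\theta)=\Pr[\bar m_\theta(x,y)<\gamma].$$
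Let $\mathfrak R_n$ be the Rademacher complexity of the class $\{\bar m_\theta\}$, and put $\varepsilon_n=\mathfrak R_n+\sqrt{\log(2n)/n}$. For bias-free ReLU networks with inputs in the unit ball, one may take $B=\sqrt2L^{-L/2}$, and then $\mathfrak R_n=O(K^2\sqrt{L/n})$ at every width [23].

Call a loss $\mathcal L_0$ *tame* if it is $C^1$ in $z$ and both $|\mathcal L_0|$ and $|\langle\nabla_z\mathcal L_0,z\rangle|$ are at most some $C_0$. Losses built as in Section 3.3 from base functions in $C^1[0,1]$ are tame. Indeed, $\langle\nabla_zu_i,z\rangle=u_i(\log u_i+H(u))$ is bounded, where $H$ denotes entropy, and the same identity applies to each pair of classes.

Fix $m_0>0$ and a nondecreasing $C^1$ function $\chi$ that equals $0$ up to $m_0$ and $1$ from $m_0+1$ on. Put $P(m)=\chi(m)m_+^q$ and
$$\mathcal L(u,k)=\mathcal L_0(u,k)-A\,P\Big(\log\frac{u_k}{1-u_k}\Big),\qquad A>0,\quad A\ge C_0/q^2. \tag{4}$$
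This changes $\mathcal L_0$ only where $u_k$ exceeds a threshold, which can be arbitrarily close to one.

**Theorem 4.3.** *Let the noise be $\Delta$-dominant, and suppose that $\varepsilon_n\le\Delta^2/4$. Set $q=2\log(2/\Delta)/\log(1/\varepsilon_n)$ and fix $\gamma\in(0,1]$. With probability at least $1-1/n$, every solution of the flow for the loss (4) satisfies*
$$\sup_{t\ge s}\ \mathrm{err}(\theta_t)\ \le\ \frac2\Delta\Big[\mathrm{err}_\gamma(\theta_s)+q\Big(10+\log\frac1\gamma\Big)\Big]$$
*at every time $s$ at which $\gamma B|\theta_s|^L\ge4(m_0+1+\log K)$.*

The theorem allows arbitrary feature learning and arbitrarily large weights. When $\mathfrak R_n$ is polynomially small and $\gamma\le1/2$, its additive term is of order $\log(1/\gamma)/\log n$. The next result shows that this order is the price of relying on the loss alone.

**Theorem 4.4.** *Let $K=2$, $0<\eta<1/2$, $0<\gamma\le1/2$ and $n\ge n_0(\eta,\gamma)$. Let $\ell$ be any $C^1$ loss with $\ell'<0$, possibly depending on $n$, and let $T_0>0$. Then there are a problem with symmetric noise of rate $0$ or $\eta$, and a model with $L=B=1$ and $\mathfrak R_n\le3n^{-1/4}$, such that the following holds. With probability at least $1/2$, the flow has a solution with*
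$$\gamma|\theta_0|\ge T_0,\qquad \mathrm{err}_\gamma(\theta_0)\le n^{-1/2},\qquad \sup_t\mathrm{err}(\theta_t)\ge\frac{\eta\log(1/\gamma)}{16\log n}.$$

The model in Theorem 4.4 is built for the purpose, and $\theta_0$ may depend on the sample, as $\theta_s$ does in Theorem 4.3.

## 5 Conclusion

In this work, we showed that a loss function alone can prevent late-stage overfitting to noisy labels. What matters is the growth of the base function near probability one, which symmetry does not control. A power base function, combined with Target Separation, gives an all-time guarantee from zero initialization for linear models, and a power term preserves early accuracy in deep homogeneous networks.

The results concern gradient flow. Theorem 4.2 needs the noise rate, and its sample size is exponential in a power of $1/\varepsilon$. Theorem 4.4 shows that logarithmic rates are unavoidable over all homogeneous models. Whether they are unavoidable for linear models remains open.

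## Appendix

### A. Proof of Theorem 4.1

Write the labels as $\pm1$. In both examples $y$ is uniform and $x$ is a constant multiple of $yv$, where $v$ is independent of $y$. Let $s_i=1$ if sample $i$ is correctly labeled and $s_i=-1$ otherwise. Let $w$ be the difference of the two rows of $W$. After rescaling $w$ and time, the clean margin of $v$ is $\langle w,v\rangle$, and
$$\dot w=\sum_i\varphi(s_i\langle w,v_i\rangle)\,s_iv_i,\qquad w(0)=0.$$

**Part (1).** The solution exists for all time because $m\varphi(m)$ is bounded above. Choose $m_1>0$ with $\varphi\ge\varphi(0)/2$ on $[-m_1,m_1]$. Since $m\varphi(m)\to0$, we can choose $\nu\in(0,1/4)$ such that
$$n\varphi(m)<\nu\varphi(0)\quad\text{for all }m\ge m_1/\nu. \tag{5}$$
Let $v$ equal each of $e_2\pm\nu e_1$ with probability $1/n$. Otherwise let $v=e_1+e_j$, with $j$ uniform among $n^3$ further coordinates, and call it a *common* input. Take $x=yv/\sqrt2$. The direction $e_1+e_2$ gives margin at least $(1-\nu)/\sqrt2>1/2$.

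Consider the event on which:

- $e_2+\nu e_1$ occurs exactly once and is mislabeled;
- $e_2-\nu e_1$ occurs exactly once and is correctly labeled;
- the common samples have distinct coordinates $j$, and the number $n_+$ of correctly labeled ones exceeds the number $n_-$ of mislabeled ones.

Its probability tends to $e^{-2}\eta(1-\eta)$. On this event the two rare samples have margins $\mp w_2-\nu w_1$, so $w_2\equiv0$ by uniqueness. The correctly labeled common samples have margin $w_1+\alpha$ and the mislabeled ones have margin $\alpha'-w_1$, where $\alpha(0)=\alpha'(0)=0$ and
$$\dot\alpha=\varphi(w_1+\alpha),\qquad \dot w_1=n_+\varphi(w_1+\alpha)-n_-\varphi(\alpha'-w_1)-2\nu\varphi(-\nu w_1).$$
With probability at least $1-3/n$, a test input is common and has an unseen coordinate $j$. Its margin is then $w_1$. Since $\dot w_1(0)>0$, the first claim follows. It remains to show that $w_1$ is eventually negative.

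When $0\le w_1\le m_1/\nu$, we have
$$\dot w_1\le n\varphi(w_1+\alpha)-\nu\varphi(0). \tag{6}$$
Since $\alpha\ge0$, (5) and (6) show that $w_1$ never reaches $m_1/\nu$. The function $\alpha$ is nondecreasing, so there are two cases.

If $\alpha\to\infty$, then at all large times (6) gives $\dot w_1\le-\nu\varphi(0)/2$ whenever $w_1\ge0$. Hence $w_1$ becomes negative and stays negative.

If $\alpha$ is bounded, then $w_1$ has a limit in $[-\infty,m_1/\nu]$, because $w_1-n_+\alpha$ is nonincreasing. A nonnegative limit would give $\frac d{dt}(w_1-n_+\alpha)\le-\nu\varphi(0)$ at all large times, which is impossible.

**Part (2).** Let $x=yv$, where $v=v_1=(\frac14,0)$ with probability $9/10$ and $v=v_2=(-\frac12,\frac12)$ otherwise. The direction $(1,2)$ gives margin greater than $1/7$. Symmetry makes $\varphi$ even. Therefore
$$\dot w=\sum_{j=1,2}c_j\varphi(\langle w,v_j\rangle)v_j,$$
where $c_j$ is the sum of the $s_i$ over samples of type $j$. With probability tending to one, $c_1>6c_2$. On the line $\langle w,v_1+v_2\rangle=0$ the two values of $\varphi$ agree, and
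$$\langle\dot w,v_1+v_2\rangle=\tfrac1{16}(6c_2-c_1)\,\varphi(\langle w,v_1\rangle)\le0.$$
The half-plane $\langle w,v_1+v_2\rangle\le0$ is thus invariant. So at every time one of the two types is misclassified. ∎

### B. Proof of Lemma 4.1

By (1) and Cauchy–Schwarz, $\frac d{dt}\hat J\ge D^2/r^2$. Also $\frac d{dt}\log r=D/r^2$. With $E=\hat J-c>0$, this gives
$$\frac d{dt}\log\Phi\ge\frac{D(D-LqE)}{r^2E}.$$
The right side is nonnegative unless $0<D<LqE$. In that case it is at least $-Lq(LqE-D)/r^2$, which proves (2). Under the additional hypothesis, (1) gives $D\ge LqE$. Since $\hat J$ is nondecreasing, $E$ stays positive, and the last claim follows. ∎

### C. Proof of Theorem 4.2

Put $b=2\log(K/q)$ and $r_0=24b/\gamma$, so that $M=3r_0\ge199$. We prove the bound $57KqM/\gamma$. We may assume that it is less than one, so that $qM\le\gamma/114$, $K\le1/q$ and $\gamma\ge q$. In particular $(2r_0)^q\le2$.

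**Step 1: The expected reward.** Write $m_j=z_y-z_j$ and
$$R_0(z,y)=\frac1{K-1}\sum_{j\ne y}\psi(m_j)-h(u_y).$$
We claim that, for every $z$,
$$\mathbb E[R(z,\tilde y)\mid x]=\rho R_0(z,y). \tag{7}$$
The binary-reduced losses sum to zero over all labels, so noise multiplies that term by $1-\eta-\frac\eta{K-1}=\rho$. In the expectation of $\mathcal L_{TS}$, the coefficient of $h(u_i)$ for $i\ne y$ is $\frac\eta{K-1}-a(1-\frac\eta{K-1})=0$. The coefficient of $h(u_y)$ is $1-\eta-a\eta=\rho(1+a)$. This proves (7).

Differentiating gives
$$\nabla R_0=\sum_{j\ne y}\omega_j(e_y-e_j),\qquad \omega_j=\frac{\psi'(m_j)}{K-1}+\frac{u_yu_j}{u_y+\delta}>0.$$
Let $\Omega=\sum_j\omega_j$. Let $R_\infty$ be the binary-reduced reward with $\psi(m)$ replaced by $\mathrm{sgn}(m)|m|^q$.

**Step 2: Pointwise estimates.** We use the following five facts.

- **(a)** $\langle\nabla R_0,W^*x\rangle\ge\gamma\Omega$.
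- **(b)** If $|z|\le r$ and $r\ge1$, then $\Omega\ge q/(2r)$.
- **(c)** If $|z|\le r_0$, then $u_y\ge\delta$, $\ \Omega\ge(1-u_y)/2$ and $\langle\nabla R_0,z\rangle\le b\Omega+3q$.
- **(d)** For all $z$, $\ qR_0-\langle\nabla R_0,z\rangle\le2M\Omega+q^2$.
- **(e)** For all $z$ and all labels, $|R-R_\infty|\le3M$ and $|qR-\langle\nabla R,z\rangle|\le8M$.

Fact (a) is the margin assumption. Fact (b) follows from $\psi'(m)\ge q\min(1,|m|^{q-1})$ and $|m_j|\le2r$.

For (c), we have $u_y\ge e^{-2r_0}/K\ge\delta$, which also gives the bound on $\Omega$. In $\langle\nabla R_0,z\rangle=\sum_j\omega_jm_j$, the terms with $m_j\le b$ contribute at most $b\Omega$. Since $u_j\le e^{-m_j}$, the others contribute at most $q(2r_0)^q+Kbe^{-b}\le3q$.

For (d), note that $q\psi-m\psi'$ vanishes for $|m|\ge1$. For $|m|\le1$, its absolute value is at most $q+\psi'\le2\psi'\le3$. Next, $h\ge0$ and $-m_j\le\log(1/u_y)$. So the part involving $h$ is at most
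$$\frac{u_y(1-u_y)}{u_y+\delta}\log\frac1{u_y}.$$
If $u_y\ge\delta^2$, this is at most $2M$ times the corresponding part of $\Omega$. Otherwise it is at most $2M\delta\le e^{-b}\le q^2$.

For (e), we have $0\le h\le M+1$ and
$$|\langle\nabla_z h(u_i),z\rangle|=\frac{u_i}{u_i+\delta}\,|\log u_i+H(u)|\le2M+\log K\le3M.$$
Since $a\le1/(K-1)$, the coefficients of the terms $h(u_i)$ in (3) have total absolute value at most $2$. Together with the bound on $q\psi-m\psi'$ and with $|\psi(m)-\mathrm{sgn}(m)|m|^q|\le1$, this gives (e).

**Step 3: Uniform convergence on a ball.** Put
$$r_1=\Big(\frac{8M}{\rho q^2}\Big)^{1/q}\le(\rho q^3)^{-1/q},\qquad \xi=\frac{\rho\gamma q}{4r_1}.$$
The gradient $\nabla R$ is bounded and Lipschitz with absolute constants. This holds because $\psi'$ is bounded and Lipschitz, and $h(u_i)$ is a difference of two log-sum-exp functions. In particular, the flow exists for all time. On $|W|\le r_1$, the three quantities
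$$R(Wx,\tilde y),\qquad\langle\nabla R(Wx,\tilde y),Wx\rangle,\qquad\langle\nabla R(Wx,\tilde y),W^*x\rangle$$
are $O(r_1)$ in size and $O(r_1)$-Lipschitz in $Wx$.

For $\lambda$-Lipschitz functions $F_i$ and independent random signs $\sigma_i,\sigma_{ik}$, the vector contraction inequality [24] gives
$$\mathbb E\sup_W\sum_i\sigma_iF_i(Wx_i)\le\sqrt2\lambda\,\mathbb E\sup_W\sum_{i,k}\sigma_{ik}(Wx_i)_k\le\sqrt2\lambda r_1\sqrt{Kn}.$$
Apply symmetrization and McDiarmid's inequality. With probability at least $1-1/n$, all three sample means are within $O(r_1^2\sqrt{K\log n/n})$ of their expectations, uniformly on the ball. This error is at most $\xi$ when $n\ge(\rho q)^{-C/q}$ and $C$ is large. We work on this event from now on.

Write $S=\mathbb E\Omega$, $J=\mathbb ER_0$, $r=|W_t|$ and $\mu=\langle W_t,W^*\rangle\le r$. On the ball, (b) gives $\xi\le\rho\gamma S/2$, and clearly $\xi\le\rho q$. By (7) and (a),
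$$\dot\mu\ge\rho\gamma S/2\ge\xi. \tag{8}$$
Hence $r$ first reaches $r_1$ at a finite time $t_1$.

**Step 4: The flow learns.** Let $t_0$ be the first time at which $S\le q$ or $r=r_0$. Before $t_0$, (c) and (8) give
$$r\dot r\le\rho(bS+3q)+\xi\le\rho(b+4)S\le10b\,\dot\mu/\gamma.$$
Integrating, $r^2\le20b\mu/\gamma\le20br/\gamma$, so $r\le20b/\gamma<r_0$. Therefore $S\le q$ at $t_0$. By (8), $t_0\le2r_0/(\rho\gamma q)$, which is the time bound in the theorem.

At $t_0$, (c) gives $\mathbb E(1-u_y)\le2q$. If some $m_j<1$, then $1-u_y>1/4$, so this has probability at most $8q$. Moreover $\psi(m_j)\ge-2$, and $h(p)\le\log(1/p)\le2M(1-p)$ on $[\delta,1]$. Thus $J\ge1-24q-4Mq\ge1-5Mq$, and
$$\hat J(W_{t_0})\ge\rho(1-6Mq). \tag{9}$$

**Step 5: From $t_0$ to $t_1$.** On this interval $\hat J$ is nondecreasing. Also $\hat J\le\rho(3r+q)$, because $\psi(m)\le\frac32|m|$. With (9), this gives $r\ge1/4$.

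Apply Lemma 4.1 with $L=1$ and $c=\rho q$. By (7), (d) and (8),
$$q(\hat J-c)-D\le2\rho MS+2\xi\le3\rho MS\le6M\dot\mu/\gamma.$$
Since $\mu$ is increasing and $r\ge\max(\mu,1/4)$, the total decrease of $\log\Phi$ is at most
$$\frac{6qM}\gamma\int_0^\infty\frac{d\mu}{\max(\mu,1/4)^2}=\frac{48qM}\gamma.$$
By (9), $\Phi(t_0)\ge\rho(1-7Mq)r_0^{-q}\ge\rho(1-8Mq)$. With $\epsilon=56qM/\gamma<1/2$, we obtain
$$\hat J(W_t)\ge\rho(1-\epsilon)\,|W_t|^q\qquad(t_0\le t\le t_1). \tag{10}$$

**Step 6: After $t_1$.** By (e), the second part of Lemma 4.1 applies with $c=8M/q$. Here $c\,r_1^{-q}=\rho q$. So (10) gives, for all $t\ge t_1$,
$$|W_t|\ge r_1,\qquad \hat J(W_t)\ge\rho(1-\epsilon-q)\,|W_t|^q.$$
Let $V=r_1W_t/|W_t|$, which makes the same predictions as $W_t$. The reward $R_\infty$ is exactly homogeneous of degree $q$. Using (e) at both $W_t$ and $V$, together with $6Mr_1^{-q}\le\rho q$, we obtain
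$$\hat J(V)\ge\rho(1-\epsilon-2q)\,|V|^q. \tag{11}$$

**Step 7: The test error.** By (10) and (11), every $W_t$ with $t\ge t_0$ is a positive multiple of some $V$ that satisfies (11) and $1/4\le|V|\le r_1$. Step 3 then gives $J(V)\ge(1-\epsilon-4q)|V|^q$.

On the other hand, $h\ge0$ and each $\psi(m_j)$ is at most $(4|V|)^q$. At a misclassified input, at least one $\psi(m_j)$ is nonpositive. Hence
$$J(V)\le(4|V|)^q\Big(1-\frac{\mathrm{err}(V)}{K-1}\Big).$$
Comparing the two bounds gives $\mathrm{err}(V)\le(K-1)(\epsilon+6q)\le57KqM/\gamma$. ∎

### D. Proof of Theorem 4.3

The assumption on $\varepsilon_n$ gives $q\le1$. Since $\sqrt{\varepsilon}\log(1/\varepsilon)\le2/e$, we also have $8\sqrt{\varepsilon_n}\le5q$. We may assume $\gamma\ge\sqrt{\varepsilon_n}$, as otherwise the claimed bound exceeds one. Put $\bar p=\mathbb E\,p_y(x)\ge\Delta$.

**Monotonicity.** Dividing the loss by $A$ only rescales time, so take $R=P(m)-\mathcal L_0/A$, where $m=z_k-\log\sum_{j\ne k}e^{z_j}$. We have
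$$\mathrm{mar}(z,k)-\log K\le m\le\mathrm{mar}(z,k)\le\langle\nabla_zm,z\rangle.$$
Also $P'\ge0$ and $mP'(m)\ge qP(m)$. By tameness,
$$|R-P|\le q^2,\qquad\langle\nabla R,z\rangle\ge qP-q^2\ge q(R-2q).$$
Let $T=B|\theta|^L$ and $\Phi=(\hat J-2q)/T^q$. By Lemma 4.1, $\Phi$ is nondecreasing once it is positive.

**Two test functions.** Let $U_1$ rise linearly from $0$ at $\gamma/2$ to $1$ at $\gamma$, and be constant on either side. Put $\tau=\sqrt{\varepsilon_n}/2$, so that $(2\tau)^q=\Delta/2$. Let $U_2$ equal $0$ below $-\tau$, equal $\Delta/2$ on $[0,\tau]$, equal $1$ above $2\tau$, and be linear in between.

Both functions take values in $[0,1]$ and are $2/\sqrt{\varepsilon_n}$-Lipschitz. By the Rademacher bound with contraction [22], with probability at least $1-1/n$ and for all $\theta$,
$$\hat{\mathbb E}U_1(\bar m_\theta)\ge\mathbb EU_1(\bar m_\theta)-4\sqrt{\varepsilon_n},\qquad \hat{\mathbb E}U_2(\bar m_\theta)\le\mathbb EU_2(\bar m_\theta)+4\sqrt{\varepsilon_n},$$
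where $\bar m_\theta$ is evaluated at $(x,\tilde y)$.

**Lower bound at time $s$.** A sample with $\bar m\ge\gamma/2$ has $m\ge\gamma T/4\ge m_0+1$, so $P(m)\ge(\gamma T/4)^q$. Since $T\ge1$,
$$\Phi(\theta_s)\ge(\gamma/4)^q\,\hat{\mathbb E}U_1-3q\ge\bar p-\mathrm{err}_\gamma(\theta_s)-4\sqrt{\varepsilon_n}-q\log(4/\gamma)-3q. \tag{12}$$
If the right side is not positive, the claimed bound exceeds one. Otherwise (12) also bounds $\Phi(\theta_t)$ from below for every $t\ge s$.

**Upper bound at time $t$.** We have $\Phi\le\hat{\mathbb E}(\bar m)_+^q\le\hat{\mathbb E}U_2$. Fix $x$, and let $\hat y$ be a class with the largest logit.

If $\bar m(x,\hat y)>\tau$, then $U_2$ vanishes for every other label, so $\mathbb E[U_2\mid x]\le p_{\hat y}(x)$. Otherwise $U_2\le\Delta/2\le p_y(x)-\Delta/2$ for every label. In both cases $\mathbb E[U_2\mid x]$ is at most $p_y(x)$, and it is at most $p_y(x)-\Delta/2$ if $x$ is misclassified. Thus
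$$\Phi(\theta_t)\le\bar p-\tfrac\Delta2\,\mathrm{err}(\theta_t)+4\sqrt{\varepsilon_n}.$$
Combining this with (12) proves the theorem. ∎

### E. Proof of Theorem 4.4

**Realizing paths.** We use a finite input set and describe a predictor by its clean margins, which lie in $[-1,1]$. Suppose we are given a radius $r_*$ and finitely many piecewise $C^1$ paths of predictors, each parametrized by $s\in[0,1]$.

Place each path on its own arc of length $\omega$ on the unit circle. Interpolate linearly between the arcs, and extend homogeneously with degree one to $\theta\in\mathbb R^2$. Interpolation does not increase the Rademacher complexity. On an arc, the flow reads
$$\dot r=\partial_r\hat J,\qquad\dot s=(r\omega)^{-2}\partial_s\hat J.$$
Suppose that $\partial_s\hat J>0$ at radius $r_*$ on every closed piece of one path. By compactness, $\partial_s\hat J$ is bounded below and $\partial_r\hat J$ is bounded at nearby radii. For small $\omega$, a solution therefore traverses the whole path before its radius leaves that neighborhood. There are finitely many possible samples, so one $\omega$ works for all of them. It remains to construct the paths.

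Put
$$G(m)=\ell(0)-\ell(m),\qquad k=\Big\lceil\frac{\log n}{4\log(1/\gamma)}\Big\rceil,\qquad\epsilon=\frac{\eta}{32k}.$$
Then $\gamma^k\le n^{-1/4}$ and $(1+4\epsilon)^k\le1+\eta/4$. For large $n$, also $\epsilon\ge\eta\log(1/\gamma)/(16\log n)$. Since $G'>0$, a margin can be moved along a $C^1$ path on which its reward is affine in $s$.

**Case 1: $G(m/\gamma)\ge(1+4\epsilon)G(m)$ for some $m\ge T_0$.** Take $r_*=m/\gamma$ and two noise-free inputs with probabilities $\epsilon$ and $1-\epsilon$. Then $\mathfrak R_n\le\sqrt{2/n}$.

Both margins start at $\gamma$. The second rises to $1$. The first falls to a negative value at which its reward is at least $-G(m)/2$. Both rewards are affine in $s$. By Markov's inequality, with probability at least $1/2$ the first input has sample frequency at most $2\epsilon$. In that case
$$\partial_s\hat J\ge\big(4\epsilon(1-2\epsilon)-3\epsilon\big)G(m)>0.$$
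The path starts with $\mathrm{err}_\gamma=0$ and ends with error $\epsilon$.

**Case 2: There is no such $m$.** Iterating gives
$$G(\gamma^{-k}T_0)\le(1+\eta/4)G(T_0). \tag{13}$$
Take $r_*=\gamma^{-k-1}T_0$ and $\gamma_0=\gamma^{k+1}$, so that $r_*\gamma_0=T_0$. Let the input be uniform on $N=\lceil\sqrt n\rceil$ blocks of $n^3$ points each, with noise rate $\eta$.

For each set $Z$ of inputs, define a path with $N$ stages. It starts with margin $\gamma_0$ on block $1$ and margin $\gamma$ elsewhere, so $\mathrm{err}_\gamma=1/N$. In stage $i$, two things happen simultaneously.

- The points of block $i$ outside $Z$ move from $\gamma_0$ to $-\gamma_0$, with the reward of a wrong label affine in $s$.
- Block $i+1$, if it exists, moves from $\gamma$ to $\gamma_0$, with the reward of a correct label affine in $s$.

Every predictor on these paths is within $2\gamma_0\le n^{-1/4}$ of one that is constant on blocks. Hence $\mathfrak R_n\le\sqrt{N/n}+n^{-1/4}\le3n^{-1/4}$.

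With probability tending to one, the training inputs are distinct, and every block contains at most $2n/N$ samples, at least $\eta n/(2N)$ of which are mislabeled. Use the path for which $Z$ is the set of correctly labeled training inputs. In stage $i$, the correctly labeled samples of block $i$ do not move, and the mislabeled samples of block $i+1$ only gain reward. By (13), $\partial_s\hat J$ is at least a positive multiple of
$$\frac{\eta n}{2N}\big(G(T_0)-G(-T_0)\big)-\frac{2n}N\cdot\frac\eta4\,G(T_0)>0.$$
At the end of the path every input outside $Z$ is misclassified, so the error is at least $1-n^{-2}$. ∎
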